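# Iteratively reweighted kernel machines learn hierarchical functions under every input distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Staircase functions are the standard model of hierarchical learning, and their theory has been developed for product and Gaussian inputs. We show that, for generic coefficients, bounded inputs suffice. Given any distribution on the hypercube and any merged staircase with a fixed number of randomly perturbed coefficients, an iteratively reweighted kernel machine learns the target from polylogarithmically many samples in nearly linear time. The same holds for bounded-depth hierarchies of nonlinear features observed through one noisy scalar label, even under misspecification. Statistical query lower bounds show that the perturbation cannot be omitted, and that leap complexity two gives no distribution-free guarantee.

## 1 Introduction

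A learner that has found simple features can use them to find more complicated ones. Abbe et al. [1, 2, 3] turned this idea into a quantitative theory for neural networks, in which the cost of learning a sparse polynomial depends on its *leap complexity* and not on its degree. Zhu, Davis, Drusvyatskiy and Fazel [22] showed that kernel methods have the same ability. Their iteratively reweighted kernel machines (IRKM) alternate between kernel ridge regression (KRR) and a rescaling of the coordinates, driven in part by a statistic they call the derivative norm (DN) estimator.

These analyses rest on orthogonality. Under the uniform measure, distinct monomials are uncorrelated, so each step of a staircase can be seen separately and irrelevant coordinates carry no signal. Neither property holds for neighboring pixels or linked genetic variants. Zhu et al. point out that their algorithm runs on any data while their theory needs hypercube or Gaussian inputs, and they observe good performance on CIFAR-10 pixels. Is hierarchical learning a property of the target, or an artifact of independent inputs?

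For a fixed target, the inputs do matter. The polynomial $\prod_{j\le \ell}(x_j-\frac12)$ contains every monomial in its variables, so it is a staircase. If the coordinates are independent with mean $\frac12$, it is nevertheless orthogonal to all polynomials of lower degree. This example needs an exact match between the distribution and the coefficients. We prove that no distribution can create such an obstruction for more than a small fraction of coefficient vectors.

> For every bounded input distribution and most choices of coefficients, iteratively retrained kernel machines learn hierarchical functions in time nearly linear in the dimension.

### 1.1 Summary of results

We observe independent pairs $(x,y)$ with $x\sim\mu$ and $\mathbb E[y\mid x]=f^*(x)$. The measure $\mu$ on $[-1,1]^d$ is unknown and arbitrary. The label noise is arbitrary apart from a moment bound. In particular, $y$ may be a single bit.

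#### 1.1.1 Sparse feature learning

Write $x^S=\prod_{j\in S}x_j$. The leap complexity of $\sum_S c_Sx^S$ is the smallest $k$ for which its monomials can be listed so that each brings in at most $k$ new variables [3]. Functions of leap one are called merged staircases. An example, which appears in [22] with unit coefficients, is
$$c_1x_1+c_2x_2+c_3x_1x_2x_3+c_4x_1x_2x_3x_4.$$
An adversary chooses $\mu$, the monomials and the nominal coefficients. Each coefficient is then perturbed independently and uniformly within an interval of length $\rho$.

**Theorem 1 (Informal).** *Let $\mu$ be any distribution on $\{\pm1\}^d$, and let $f^*$ be a perturbed merged staircase with a fixed number of monomials. An iteratively reweighted kernel machine attains expected squared error $\epsilon$ using $\mathrm{poly}(\log d,1/\rho,1/\epsilon)$ samples and $d\cdot\mathrm{poly}(\log d,1/\rho,1/\epsilon)$ operations.*

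For comparison, polynomial regression for a degree-$\ell$ target involves about $d^\ell$ monomials. The guarantee of [22] for leap one uses $d^\delta$ samples and requires the uniform measure, though it needs no perturbation.

We keep the reweighted kernels, fresh batches and DN estimator of [22], but change the weight update. The new update is an exponentiated gradient step with entropy regularization, followed by random sampling of coordinates.

Genericity alone does not explain Theorem 1. A union bound over all conditioning sets of size $s$ only keeps partial correlations above $d^{-O(s)}$. Moreover, the relevant coordinates need not be identifiable, since other coordinates may duplicate them or combine to imitate them. We show instead that each feature becomes cheap to *represent* in the learned kernel.

#### 1.1.2 Hierarchical learning

The argument applies well beyond monomials. Consider bounded features arranged in levels, each a polynomial in lower-level features in which every term may also carry one input coordinate. Let
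$$f^*=f_0+\sum_i c_i\phi_i,$$
where the $c_i$ are perturbed and $f_0$ is any fixed function. One may think of a deep polynomial network with skip connections from its units to the output.

**Theorem 2 (Informal).** *For hierarchies of bounded size and degree, and for every $\mu$ and $f_0$, the same algorithm predicts within $\epsilon$ of the best bounded polynomial in the hidden features. Its sample size and running time have the form in Theorem 1.*

The exponents in these bounds do not depend on $d$, but they are very large. For nested staircases and regression trees, a variant has exponent $O(L^2)$ at depth $L$ (Theorem 5). Theorem 6 gives the lower bounds.

### 1.2 Further related works

**Feature learning with kernel machines.** IRKM is related to recursive feature machines [16], and subspace recovery from the KRR gradient is analyzed in [23]. Ruan, Liu and Jordan [17] recover hierarchical interactions from about $\log d$ samples by optimizing the weights of a Laplace kernel, under independence or signal-strength conditions on the joint law. Our inner loop is a form of multiple kernel learning, where hierarchical penalties [6] and entropic smoothing [21] are established tools.

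**Learning hierarchical functions.** Leap complexity governs statistical query learning under product measures [3, 10], and decision tree methods learn generic merged staircases under the uniform measure [19]. Allen-Zhu and Li [4] learn deep quadratic networks with skip connections, assuming rapidly decaying level weights and regularity of the inputs. Daniely [9] learns hierarchies of arbitrary depth under any distribution when each intermediate concept is supplied as a label. Both works allow wider or deeper models than ours. We use one scalar label, without decay or regularity conditions.

**Smoothed analysis.** Kalai and Teng [11] and Chandrasekaran and Klivans [8] learn juntas after perturbing a product measure and a Markov random field, respectively. We leave the distribution untouched. Kocaoglu et al. [12] perturb the coefficients of sparse polynomials, with uniform inputs and nearly exact real-valued labels.

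**Techniques.** We use Maurey's sampling argument [15], the relative-smoothness analysis of mirror descent [14], and the principle that limited information controls adaptivity [18]. Our averaging over a random coefficient is analogous to Wegner's estimate for random operators [20].

### 1.3 Outline

Sections 2 and 3 fix notation and recall facts about kernels. Section 4 states the algorithms and results, and Section 5 explains the main idea. The appendix contains complete proofs.

## 2 Notation

The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2(\mu)$. For a random function $h$, put $\|h\|_{\rm rms}=(\mathbb E\|h\|^2)^{1/2}$. We set
$$x_0=1,\qquad \nu=1+\log d,\qquad \langle x,z\rangle_w=\sum_{j=1}^d w_jx_jz_j .$$
The probability simplex in $\mathbb R^d$ is $\Delta$, and $\mathbb E_n$ is a sample average. We write $\mathrm{KL}$ for relative entropy and $\mathrm{TV}$ for the total variation distance between laws. The relation $\lesssim$ hides absolute constants. Running times count real arithmetic operations, including exponentials and logarithms.

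## 3 Preliminaries on reweighted kernels

All kernels are continuous and positive semidefinite (PSD) on $[-1,1]^d$. A kernel $\kappa$ has reproducing kernel Hilbert space $\mathcal H_\kappa$ with norm $\|\cdot\|_\kappa$. We use four classical facts [5].

- **(K1)** $|h(x)|\le\sqrt{\kappa(x,x)}\,\|h\|_\kappa$.
- **(K2)** If $\kappa'-\kappa$ is PSD, then $\|h\|_{\kappa'}\le\|h\|_\kappa$.
- **(K3)** $\|hh'\|_{\kappa\kappa'}\le\|h\|_\kappa\|h'\|_{\kappa'}$.
- **(K4)** For $\omega_j\ge0$, the squared norm of $h$ for the kernel $\sum_{j=0}^d\omega_jx_jz_j\kappa(x,z)$ is the minimum of $\sum_j\|h_j\|_\kappa^2/\omega_j$ over decompositions $h=\sum_jx_jh_j$. Terms with $\omega_j=0$ are omitted.

If $G$ is the integral operator of $\kappa$, then
$$\min_h\ \|f-h\|^2+\lambda\|h\|_\kappa^2=\lambda\langle f,(G+\lambda)^{-1}f\rangle, \tag{1}$$
and the minimizer is $G(G+\lambda)^{-1}f$. The empirical version holds with $G=\kappa(X,X)/n$.

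Our main kernel is $K_w(x,z)=\exp\langle x,z\rangle_w$ for $w\in\mathbb R_+^d$, with norm $\|\cdot\|_w$. On the hypercube it is a multiple of the reweighted Gaussian kernel. We have $K_wK_{w'}=K_{w+w'}$. By the exponential series, both $K_{w+w'}-K_w$ and $K_{w+w'}-K_w\cdot(1+\langle x,z\rangle_{w'})$ are PSD.

Given a base kernel $\kappa$ and a profile $g$, define
$$K^\omega(x,z)=\kappa(x,z)\,g(\langle x,z\rangle_\omega),\qquad \mathcal D_j=\beta^\top\frac{\partial K^\omega(X,X)}{\partial\omega_j}\beta,$$
where $\beta$ is the vector of dual KRR coefficients. For $\kappa=K_u$ and $g=\exp$, this is the DN estimator of [22] at the weights $u+\omega$, up to normalization.

## 4 Main results

Fix a probability measure $\mu$ on $[-1,1]^d$. The target $f^*$ is a random element of $L_2(\mu)$, drawn once.

**Assumption 1 (Labels).** Given $f^*$, the samples are i.i.d., with $x\sim\mu$, $\mathbb E[y\mid x]=f^*(x)$ and $\mathbb E[y^4\mid x]\le1$.

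Thus $|f^*|\le1$. Other moment bounds reduce to this one by rescaling.

**Definition 1 (Hierarchy).** Let $m,L,\ell$ be positive integers and $B\ge1$. An *$(m,L,\ell,B)$-hierarchy* is a fixed family $\Phi$ of at most $m$ functions, each bounded by one $\mu$-almost everywhere and assigned a level in $\{1,\dots,L\}$. Each $\phi\in\Phi$ has the form
$$\phi=\sum_{j=0}^d\sum_\pi b_{j,\pi}\,x_j\,\pi,\qquad\sum_{j,\pi}|b_{j,\pi}|\le B, \tag{2}$$
where $\pi$ ranges over products of at most $\ell$ members of lower level. Repeated factors and the empty product are allowed. The hierarchy is a *chain* if $\ell=1$ and the coefficient sums in (2) are at most one.

Examples include polynomial networks with bounded units and $\ell_1$-bounded weights, with the first-layer linear forms as level one. They also include Boolean circuits of bounded fan-in in which each gate reads at most one input bit directly.

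**Assumption 2 (Perturbation).** For all $\phi\in\Phi$ and $s>0$, we have $\mathrm{TV}(f^*+s\phi,\,f^*)\le Bs$.

Suppose that $f^*=f_0+\sum_ic_i\xi_i$, where $f_0$ and the $\xi_i$ are fixed and the $c_i$ are independent and uniform on intervals of length $\rho$. Then the inequality holds for $\phi=\sum_ib_i\xi_i$ whenever $B\ge\|b\|_1/\rho$.

Let $\mathcal P$ consist of the linear combinations of products of at most $\ell$ members of $\Phi$ whose coefficients have $\ell_1$-norm at most $B$. Put $\mathrm{opt}=\min_{P\in\mathcal P}\|f^*-P\|$, and note that $\mathrm{opt}\le1$.

**Algorithm 1:** $\mathtt{Reweight}(\kappa,g,\lambda,\eta,M)$

1. Draw $n$ fresh samples $(X,y)$. Set $v=(1/d,\dots,1/d)$ and $\theta=n^{-1/2}$.
2. Repeat $n$ times:
   - With $\omega=\eta v$, compute $\beta=(K^\omega(X,X)+n\lambda\eta I)^{-1}y$ and $\mathcal D_1,\dots,\mathcal D_d$.
   - Replace each $v_j$ by $v_j^{1-\theta}\exp(\theta\lambda\eta^2\mathcal D_j)$, and normalize so that $v\in\Delta$.
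3. Draw $M$ independent indices from $v$, and return their empirical distribution $\bar v\in\Delta$.

Let $\mathtt{Fit}(\kappa)$ be the KRR predictor $\kappa(\cdot,X)(\kappa(X,X)+n^{3/4}I)^{-1}y$ on $n$ fresh samples, clipped to $[-1,1]$.

**Algorithm 2:** Entropic IRKM, with integer parameters $a$ and $T$

1. Set $u_1=0$ and $a_t=a^{70^{t-1}}$.
2. For $t=1,\dots,T$:
   - Set $\lambda_t=a_t^{-10}$, $\eta_t=a_t^{-52}$ and $M_t=a_t^{14}$.
   - Compute $\bar v_t=\mathtt{Reweight}(K_{u_t},\exp,\lambda_t,\eta_t,M_t)$.
   - Set $w_t=u_t+\eta_t\bar v_t$ and $u_{t+1}=2w_t$.
3. Return $\hat f=\mathtt{Fit}(K_{u_{T+1}})$.

### 4.1 Results for general hierarchies

Throughout, $\epsilon\in(0,1)$ and $C$ is a sufficiently large absolute constant. Expectations are over the target, the data and the algorithm.

**Theorem 3 (Distribution-free hierarchical learning).** *Let $\Phi$ be an $(m,L,\ell,B)$-hierarchy, and let Assumptions 1 and 2 hold. Choose*
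$$T=(\ell+2)^L,\qquad a\ge C\max\{\nu,\,B,\,2^T,\,(m+1)^\ell,\,1/\epsilon\},\qquad n\ge a^{5\cdot70^T}.$$
*Then Algorithm 2 uses $(T+1)n$ samples and $O(Tn^3(d+n))$ operations, and*
$$\mathbb E\|\hat f-f^*\|^2\le\mathbb E\,\mathrm{opt}^2+\epsilon .$$
*Moreover, the learned kernel represents every feature:*
$$\mathbb E\inf\big\{\|\phi-h\|^2:\ \|h\|_{u_{T+1}}\le n^{1/8}\big\}\le\epsilon\qquad\text{for all }\phi\in\Phi .$$

No constant depends on $\mu$, and the algorithm needs only upper bounds on $m,L,\ell,B$. For fixed $L$ and $\ell$, one may take $n=\mathrm{poly}(\log d,m,B,1/\epsilon)$. In the regime $n=d^\delta$ of [22], the quantities $m$, $B$ and $1/\epsilon$ may therefore grow as small powers of $d$. When $\mathrm{opt}=0$, Markov's inequality gives error at most $\sqrt\epsilon$ with probability at least $1-\sqrt\epsilon$.

### 4.2 Results for hypercube data

**Definition 2 (Span leap).** A family of nonempty sets has *span leap* at most $k$ if it can be ordered so that each set is the symmetric difference of some earlier sets and one further set of size at most $k$.

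Span leap is never smaller than leap complexity, because the further set must contain all the new variables.

**Corollary 4 (Staircases under any distribution).** *Let $\mu$ be any distribution on $\{\pm1\}^d$, and let $\mathcal S$ be a family of $m$ sets with span leap at most $k$. Let $f^*=\sum_{S\in\mathcal S}c_Sx^S$, where the $c_S$ are independent and uniform on subintervals of $[-1,1]$ of length $\rho\le1$, and let Assumption 1 hold. Then Algorithm 2, applied to the inputs $(x^U)_{1\le|U|\le k}$, attains $\mathbb E\|\hat f-f^*\|^2\le\epsilon$ with $N=(2k\nu/(\epsilon\rho))^{C_m}$ samples and $d^kN$ operations, where $C_m$ depends only on $m$. For every merged staircase one may take $k=1$.*

A support that is not a merged staircase has correlational statistical query complexity $\Omega(d^2)$, even under the uniform measure [3, 10]. In this sense, the supports that can be learned at nearly linear cost are the same for arbitrary inputs as for uniform inputs.

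### 4.3 Results for growing depth

For chains, normalizing the kernel after each phase greatly improves the exponent.

**Algorithm 3:** Normalized entropic IRKM, with integer parameters $a$ and $L$

1. Set $\kappa_1\equiv1$ and $g(s)=1+s$.
2. For $t=1,\dots,L$:
   - Set $\lambda_t=a^{4-14t}$, $\eta_t=1$ and $M_t=a^{14t}$.
   - Compute $\bar v_t=\mathtt{Reweight}(\kappa_t,g,\lambda_t,\eta_t,M_t)$, and set $\kappa_t^+=\kappa_t\cdot(1+\langle x,z\rangle_{\bar v_t})$.
   - Draw $n$ fresh unlabeled points $X$, and set
$$\kappa_{t+1}(x,z)=M_t\Big[\kappa_t^+(x,z)-\kappa_t^+(x,X)\big(\kappa_t^+(X,X)+\tfrac n{M_t}I\big)^{-1}\kappa_t^+(X,z)\Big].$$
3. Return $\hat f=\mathtt{Fit}(\kappa_{L+1})$.

**Theorem 5 (Chains).** *Let $\Phi$ be an $(m,L,1,B)$-hierarchy that is a chain, and let Assumptions 1 and 2 hold. If $a\ge C\max\{\nu,BmL/\epsilon\}$ and $n\ge a^{200L^2}$, then Algorithm 3 uses $(2L+1)n$ samples and $d\cdot n^{O(1)}$ operations, and $\mathbb E\|\hat f-f^*\|^2\le\mathbb E\,\mathrm{opt}^2+\epsilon$.*

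For example, a perturbed staircase $\sum_{t\le L}c_tx_{j_1}\cdots x_{j_t}$ with $|c_t|\le1$ is learned in time $d\,(2L\nu/(\epsilon\rho))^{O(L^2)}$ under any distribution. If $1/\epsilon$ and $1/\rho$ are polylogarithmic, this is $d^{1+o(1)}$ for $L=o(\sqrt{\log d/\log\log d})$.

The theorem also covers depth-$L$ regression trees on the hypercube with perturbed leaf values. The indicator of a node is $\frac12(1\pm x_j)$ times that of its parent, and it is a sum of leaf indicators. Hence one may take $m=2^{L+1}$ and $B=2^L/\rho$.

### 4.4 Lower bounds

A statistical query algorithm adaptively submits $Q$ functions $\chi(x,y)\in[-1,1]$ and receives their expectations up to an adversarial error $\tau$. Below, $y\in\{\pm1\}$. To *learn a family to error $\epsilon$* means to achieve squared error at most $\epsilon$ with probability at least $1/2$ on each member.

**Theorem 6 (Limits of distribution-free learning).** *Let $d$ be even and $2\le\ell\le d/2$.*

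*(a) Let $\mu$ be the product measure on $\{\pm1\}^d$ with means $\frac12$. The functions $\prod_{j\in U}\frac23(x_j-\frac12)$ with $|U|=\ell$ are merged staircases whose $2^\ell$ coefficients all have magnitude at least $3^{-\ell}$. Learning them to error $3^{-\ell}/4$ requires $Q/\tau^2\ge\frac12\binom d\ell-1$.*

*(b) Let $\mu$ be uniform on $\{x\in\{\pm1\}^d:x_{2j-1}=x_{2j}\text{ for all }j\}$. Fix any nonzero $c_0,\dots,c_\ell$ with $\sum_i|c_i|\le1$. The functions*
$$\sum_{i=1}^\ell c_i\,x_{2j_i-1}x_{2j_i}+c_0\prod_{i=1}^\ell x_{2j_i},\qquad 1\le j_1<\dots<j_\ell\le d/2,$$
*have leap complexity two. Learning them to error $c_0^2/4$ requires $Q/\tau^2\ge\frac12\binom{d/2}\ell-1$.*

Part (a) shows that coefficients bounded away from zero cannot replace perturbed coefficients. Part (b) holds even when the coefficients are revealed, so perturbing them does not help. Its functions have span leap $\ell$, and the exponent of $d$ matches Corollary 4.

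## 5 Proof sketch of Theorem 3

At the population level, Algorithm 1 minimizes the optimal KRR value plus the negative entropy of the weights $v$. At the minimizer, $\log v_j$ is an affine function of the DN estimator. This forces the residual $r$ to be nearly orthogonal to every function $x_jh$ with $h$ of moderate norm in the base kernel.

Suppose that a feature $\phi$ is close to a combination of such functions, and let its coefficient $c$ vary. The correlation $\langle r,\phi\rangle$ then stays small over the whole range of $c$, so its derivative in $c$ is small on average. By convexity, that derivative dominates $\|\partial_cr\|^2$. Hence the residual barely moves, and the *fit* moves with velocity close to $\phi$. The entropy penalty ensures that this velocity has moderate norm in the reweighted kernel. Thus $\phi$ has become representable.

Two difficulties arise when this step is repeated.

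**Adaptivity.** The base kernel was learned from the same target, so it also depends on $c$. We show that each sampled index reveals a bounded amount of information about $c$. Enough randomness remains for the next phase, provided its ridge parameter is smaller.

**Products.** The approximations are accurate only in $L_2(\mu)$ and may be large pointwise, so their products need not be accurate. We take the factors from different phases, choosing each one accurate enough to offset the supremum norms of the earlier factors.

## 6 Conclusion

For generic coefficients, the merged-staircase property guarantees efficient learning under every distribution on the hypercube, and reweighting by the DN estimator achieves this guarantee. The results are asymptotic, and the exponents are far from practical. They concern the entropic update, and we make no claim about the original update of [22]. Natural next problems are to reduce the dependence on depth, to determine the exact distribution-free exponent of every support, and to treat hierarchies in an unknown basis.

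# Appendix

## A Proofs of main results

### A.1 One-step learning progress

Fix a base kernel $\kappa$ and $\lambda,\eta\in(0,1]$. For $0\le j\le d$, define $S_j:\mathcal H_\kappa\to L_2(\mu)$ by $S_jh=x_jh$. Then $G_j=S_jS_j^*$ is the integral operator of $x_jz_j\kappa(x,z)$. Extend every $v\in\Delta$ by $v_0=1/\eta$, and put $G_v=\sum_{j=0}^dv_jG_j$. For $f\in L_2(\mu)$, define
$$J_f(v)=\lambda\langle f,(G_v+\lambda)^{-1}f\rangle-\|f\|^2,\qquad H(v)=\sum_{j=1}^dv_j\log v_j .$$
The function $J_f$ is smooth and convex. Hence $J_f+H$ has a unique minimizer $v=v(f)$ on $\Delta$, and its entries are positive. Set $r=r(f)=\lambda(G_v+\lambda)^{-1}f$ and $\gamma_j=S_j^*r$, so that
$$f=r+\lambda^{-1}\sum_{j=0}^dv_jx_j\gamma_j. \tag{3}$$
Primes denote the same objects for a second function $f'$. The three propositions below are proved in Appendix B.

**Proposition 7 (Stability).** *If $\|f\|,\|f'\|\le2$, then:*

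*(a) $\|\gamma_j\|_\kappa^2\le\lambda\nu$ and $v_j\ge e^{-\nu}$ for all $j$;*

*(b) $\|r'-r\|^2\le\langle r'-r,f'-f\rangle$;*

*(c) $\mathrm{KL}(v\|v')+\mathrm{KL}(v'\|v)+\lambda^{-1}\sum_{j=0}^dv_j\|\gamma_j'-\gamma_j\|_\kappa^2\le\frac12\|f'-f\|^2$.*

The *ideal run* of Algorithm 2 or 3 with target $f$ draws the indices of phase $t$ from $v(f)$, computed with that phase's base kernel $\kappa_t$ and parameters $\lambda_t,\eta_t$. Its history $Z_t$ consists of the indices and any unlabeled points drawn in phases $1,\dots,t$. We use only that $\kappa_t$ is a function of $Z_{t-1}$, and that this function does not involve $f$.

Put $N_t=\sum_{i<t}M_i$ and $\kappa_t^+=\kappa_t\cdot(1+\eta_t\langle x,z\rangle_{\bar v_t})$. For $\phi\in\Phi$, define
$$h_{\phi,t}=\operatorname*{argmin}_h\ \|\phi-h\|^2+\frac{\eta_t}{M_t}\|h\|_{\kappa_t^+}^2 .$$
This function is determined by $Z_t$. The formula for the minimizer in (1), and comparison with $h=0$, give
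$$\|h_{\phi,t}\|\le1,\qquad\|h_{\phi,t}\|_{\kappa_t^+}^2\le M_t/\eta_t. \tag{4}$$

**Proposition 8 (One-step progress).** *Under Assumptions 1 and 2, consider the ideal run with target $f^*$. Suppose that $\|h\|\le2\|h\|_{\kappa_t}$ for all $h\in\mathcal H_{\kappa_t}$. Let $\psi=\sum_{j=0}^dx_j\psi_j$ be determined by $Z_{t-1}$, with $\sum_j\|\psi_j\|_{\kappa_t}\le A$ for a constant $A$. Then every $\phi\in\Phi$ satisfies*
$$\|\phi-h_{\phi,t}\|_{\rm rms}^2\le\|\phi-\psi\|_{\rm rms}^2+4A\sqrt{\lambda_t\nu}\,\big(B+\sqrt{N_t}\big)+\frac{15\nu}{\lambda_tM_t}.$$

**Proposition 9 (Finite samples).** *Fix $f^*$, and let Assumption 1 hold. Suppose that $\kappa(x,x)\le R$ with $R\ge1$, and that $n\ge\max\{\nu,25R^4/\lambda^4\}$. For $g=\exp$, the vector $\hat v$ produced by step 2 of Algorithm 1 satisfies*
$$\mathbb E\|\hat v-v(f^*)\|_1^2\lesssim\frac R{\lambda\eta}\sqrt{\frac\nu n}+\frac{\eta R^2}{\lambda^2}.$$
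*For $g(s)=1+s$, the bound holds without the last term.*

As long as the actual and ideal runs have the same history, they use the same base kernel. Their next $M_t$ indices can then be coupled to agree except with conditional probability at most
$$M_t\,\mathbb E\|\hat v-v(f^*)\|_1. \tag{5}$$
The errors in Theorems 3 and 5 are at most $4$. It therefore suffices to analyze the ideal run and to bound the probability that the coupling fails.

### A.2 Proof of Theorem 3

We take $C\ge100$ and begin with the ideal run, in which $\kappa_t=K_{u_t}$. Since $\|u_{T+1}\|_1\le2^{T+1}\eta_1\le1$, all the kernels $K_{u_t}$ and $K_{w_t}$ have diagonal at most $e$. Also, $K_{w_t}-\kappa_t^+$ is PSD. Hence (4), (K1) and (K2) give
$$\|h_{\phi,t}\|_{w_t}\le a_t^{33},\qquad\|h_{\phi,t}\|_\infty\le a_t^{34}.$$
The relations $a_{t+1}=a_t^{70}$ and $w_{t+1}\ge2w_t$ imply
$$\prod_{i<t}a_i^{34}\le a_t^{34/69}\le a_t^{1/2},\qquad\sum_{i\le t}w_i\le u_{t+1}. \tag{6}$$
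Each of $\nu$, $B$ and $\sqrt{N_t}$ is at most $a_t$. For $A=a_t$, the two error terms in Proposition 8 therefore total at most $8a_t^{-5/2}+15a_t^{-3}\le a_t^{-2}$. Thus
$$\|\phi-h_{\phi,t}\|_{\rm rms}\le\|\phi-\psi\|_{\rm rms}+1/a_t\qquad\text{whenever }A\le a_t. \tag{7}$$

Let $\sigma_p=(\ell+2)^{p-1}$. We prove two statements by induction on $p$.

- **(F$_p$)** If $\phi$ has level at most $p$, $t\ge1$ and $t+\sigma_p-1\le T$, then $\|\phi-h_{\phi,t+\sigma_p-1}\|_{\rm rms}\le1/a_t$.
- **(P$_p$)** Let $\pi$ be a product of at most $\ell$ features of level at most $p$. If $t\ge1$ and $t'=t+\ell\sigma_p\le T$, then some $h_\pi$ determined by $Z_{t'}$ satisfies
$$\|h_\pi\|_{u_{t'+1}}\le a_{t'+1}^{1/2},\qquad\|\pi-h_\pi\|_{\rm rms}\le\ell a_t^{-35}.$$

*Base case.* A feature of level one is affine. Applying (7) with $\psi=\phi$ and constant functions $\psi_j$ proves (F$_1$).

*(F$_p$) implies (P$_p$).* For the empty product take $h_\pi=1$. Otherwise write $\pi=\phi_1\cdots\phi_q$, and set
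$$h_i=h_{\phi_i,\,t+i\sigma_p},\qquad t_i=t+(i-1)\sigma_p+1,\qquad h_\pi=h_1\cdots h_q.$$
The factors come from distinct phases, none later than $t'$. The norm bound follows from (K3), (K2) and (6).

By (F$_p$), we have $\|\phi_i-h_i\|_{\rm rms}\le1/a_{t_i}$. The factors $h_1,\dots,h_{i-1}$ come from distinct phases before $t_i$, so (6) bounds their product pointwise by $a_{t_i}^{1/2}$. The identity
$$\pi-h_\pi=\sum_{i=1}^qh_1\cdots h_{i-1}(\phi_i-h_i)\phi_{i+1}\cdots\phi_q$$
now gives $\|\pi-h_\pi\|_{\rm rms}\le\sum_ia_{t_i}^{-1/2}\le\ell a_{t+1}^{-1/2}=\ell a_t^{-35}$.

*(P$_p$) implies (F$_{p+1}$).* Let $\phi$ have level at most $p+1$, and suppose that $t'=t+\ell\sigma_p<T$. Form $\psi$ by replacing each $\pi$ in (2) with $h_\pi$. We may take $A=Ba_{t'+1}^{1/2}\le a_{t'+1}$, and
$$\|\phi-\psi\|_{\rm rms}\le B\ell a_t^{-35}\le1/(2a_t).$$
Applying (7) in phase $t'+1$ yields
$$\|\phi-h_{\phi,\,t+\ell\sigma_p+1}\|_{\rm rms}\le1/a_t.$$
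Replacing $t$ by $t+2\sigma_p-2\ge t$ proves (F$_{p+1}$).

*The final predictor.* Apply (P$_L$) with $t=2\sigma_L$, so that $t'=T$. There are at most $(m+1)^\ell\le a$ products $\pi$. Each has an approximation of norm at most $a_T^{35}\le n^{1/8}$ and rms error at most $a^{-34}$. In particular, every feature is represented as claimed.

If $P=\sum_\pi b_\pi\pi$ attains $\mathrm{opt}$, then $h=\sum_\pi b_\pi h_\pi$ has norm at most $a_T^{36}$, and
$$\|h-f^*\|\le\mathrm{opt}+B\sum_\pi\|\pi-h_\pi\| .$$
The last term has root mean square at most $a^{-32}$, so $\mathbb E\|h-f^*\|^2\le\mathbb E\,\mathrm{opt}^2+3a^{-32}$. Since $n\ge a_T^{350}$, Lemma 11 shows that the final fit adds at most $O(a^{-2})$.

*Coupling.* By Proposition 9 with $R=e$, the quantity (5) is at most a constant times
$$a_t^{14}\big(a_t^{63}n^{-1/2}+a_t^{-32}\big)^{1/2}\lesssim a_t^{-2}.$$
These probabilities sum to $O(a^{-2})$, and both estimates of the theorem follow from $a\ge C/\epsilon$. Finally, each of the $Tn$ inner iterations costs $O(n^2d+n^3)$ operations. ∎

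### A.3 Proof of Corollary 4

On the hypercube, $x^Sx^{S'}=x^{S\triangle S'}$. Order $\mathcal S$ as in Definition 2, and give $x^{S_i}$ level $i$. It is a product of earlier features and one monomial $x^U$ with $|U|\le k$.

These features form an $(m,m,m,B)$-hierarchy over the new inputs, which number at most $d^k$. With $B=\max\{m,1/\rho\}$, Assumption 2 holds and $\mathrm{opt}=0$. Theorem 3 gives the stated bounds.

Now consider a merged staircase. We claim that every singleton contained in $S_1\cup\dots\cup S_i$ is a symmetric difference of some of $S_1,\dots,S_i$. Suppose this holds for $i-1$. Then the previously seen part of $S_i$ is a symmetric difference of earlier sets, and the rest of $S_i$ has at most one element. This proves the claim for $i$ and also shows that the span leap is one. ∎

### A.4 Proof of Theorem 5

Let $\Sigma$ and $\hat\Sigma$ be the operators on $\mathcal H_{\kappa_t^+}$ whose quadratic forms are $\|h\|^2$ and $\mathbb E_nh^2$, the latter on the unlabeled points of phase $t$. By the Woodbury identity,
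$$\kappa_{t+1}(x,z)=\big\langle\kappa_t^+(x,\cdot),\,(\hat\Sigma+M_t^{-1})^{-1}\kappa_t^+(z,\cdot)\big\rangle_{\kappa_t^+}.$$
Hence $\|h\|_{\kappa_{t+1}}^2=\mathbb E_nh^2+\|h\|_{\kappa_t^+}^2/M_t$. Moreover, $\kappa_t(x,x)\le R_t$, where $R_1=1$ and $R_{t+1}=2M_tR_t$. Each of $R_t$, $M_t$, $1/\lambda_t$ and $\nu$ is at most $R:=a^{15L^2}$.

Chebyshev's inequality in Hilbert–Schmidt norm gives $\|\hat\Sigma-\Sigma\|_{\rm op}\le1/M_t$ except with probability $R_{t+1}^2/n$. On the exceptional event, let the ideal run use $\Sigma$ in place of $\hat\Sigma$. This rule does not involve the target. The ideal run then always satisfies
$$\|h\|^2\le\|h\|_{\kappa_{t+1}}^2\le\|h\|^2+2\|h\|_{\kappa_t^+}^2/M_t. \tag{8}$$
By (4) and (8), we have $\|h_{\phi,t}\|_{\kappa_{t+1}}\le2$. Induction using (K2) and (8) also gives $\|1\|_{\kappa_t}\le2$.

We claim that $\|\phi-h_{\phi,t}\|_{\rm rms}\le t/a$ whenever $\phi$ has level at most $t$. Form $\psi$ from (2) by replacing each lower-level feature $\phi'$ with $h_{\phi',t-1}$. Since $\Phi$ is a chain, we may take $A=2$, and by induction $\|\phi-\psi\|_{\rm rms}\le(t-1)/a$. Because $B+\sqrt{N_t}\le2a^{7t-6}$, the error terms in Proposition 8 total at most $16a^{-7/2}+15a^{-3}\le a^{-2}$. This proves the claim.

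Substituting the $h_{\phi,L}$ into the best element of $\mathcal P$ gives a function $h$ with
$$\|h\|_{\kappa_{L+1}}\le2B,\qquad \mathbb E\|h-f^*\|^2\le\mathbb E\,\mathrm{opt}^2+3BmL/a.$$
Since $n\ge R^{13}$, the final fit adds $O(1/R)$ by Lemma 11. By (5) and Proposition 9, the coupling fails in any given phase with probability $O(R^{9/4}n^{-1/4}+R^2/n)=O(1/R)$. The total excess error is $O(BmL/a)$, which is at most $\epsilon$.

For the running time, store the Gram matrix of each $\kappa_t$ on all $(2L+1)n$ points and update it after each phase. Every phase then costs $d\cdot n^{O(1)}$ operations. ∎

### A.5 Proof of Theorem 6

We use the orthogonality argument of [7]. In both parts, the targets equal $b+f_U$ almost everywhere, where $b$ is a common constant and the $f_U$ are $N$ orthogonal functions of a common norm $\sigma\le1$.

- In (a), $b=0$, $\sigma^2=3^{-\ell}$ and $N=\binom d\ell$. The coefficient of $x^S$ has magnitude $2^{|S|}3^{-\ell}$ for every $S\subseteq U$.
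- In (b), $b=c_1+\dots+c_\ell$, $\sigma=|c_0|$ and $N=\binom{d/2}\ell$.

Write a query as $\chi_0(x)+y\chi_1(x)$, where $|\chi_1|\le1$, and consider the answer $\mathbb E\chi_0+b\,\mathbb E\chi_1$. It is valid for the target $b+f_U$ unless $|\langle\chi_1,f_U\rangle|>\tau$. By Bessel's inequality, this happens for at most $\tau^{-2}$ targets. Let the oracle give this answer whenever it is valid.

Fix the algorithm's randomness. All but $Q/\tau^2$ targets then produce the same transcript and the same output. Distinct targets are $\sqrt2\sigma$ apart, so this output lies within $\sigma/2$ of at most one of them. The average success probability is therefore at most $(Q/\tau^2+1)/N$. ∎

## B Proofs of propositions for main results

### B.1 Proof of Proposition 7

For $j\ge1$ we have $\partial_jJ_f(v)=-\|\gamma_j\|_\kappa^2/\lambda$. Optimality therefore gives a number $\zeta$ such that
$$\log v_j=\|\gamma_j\|_\kappa^2/\lambda-\zeta\qquad(1\le j\le d). \tag{9}$$
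Pairing (3) with $r$ yields
$$\lambda^{-1}\sum_{j=0}^dv_j\|\gamma_j\|_\kappa^2=\langle r,f\rangle-\|r\|^2\le\|f\|^2/4\le1 .$$
In particular, $\|\gamma_0\|_\kappa^2\le\lambda\eta\le\lambda\nu$. Averaging (9) with weights $v_j$ gives $\zeta\le1-H(v)\le\nu$. Part (a) now follows from (9), since $\log v_j\le0$ and $\|\gamma_j\|_\kappa^2\ge0$.

For each $j$,
$$2\langle v_j'\gamma_j'-v_j\gamma_j,\,\gamma_j'-\gamma_j\rangle_\kappa=(v_j+v_j')\|\gamma_j'-\gamma_j\|_\kappa^2+(v_j'-v_j)\big(\|\gamma_j'\|_\kappa^2-\|\gamma_j\|_\kappa^2\big).$$
Subtract the two versions of (3), and pair the result with $r'-r$. Using (9), $v_0'=v_0$ and $\sum_{j\ge1}(v_j'-v_j)=0$, we obtain
$$\langle r'-r,f'-f\rangle-\|r'-r\|^2=\frac1{2\lambda}\sum_{j=0}^d(v_j+v_j')\|\gamma_j'-\gamma_j\|_\kappa^2+\frac12\sum_{j=1}^d(v_j'-v_j)\log\frac{v_j'}{v_j}.$$
The right side is nonnegative, which proves (b). The left side is at most $\|f'-f\|^2/4$, which proves (c). ∎

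### B.2 Proof of Proposition 8

Drop the index $t$, and write $Z=Z_{t-1}$. Let $s=e^{-\nu}$, $f=f^*$ and $f'=f^*+s\phi$. Both functions have norm at most $2$. Solve both population problems with the same kernel $\kappa=\kappa(Z)$. By (3), we have $\phi=\dot r+q$, where
$$\dot r=\frac{r'-r}s,\qquad q=\sum_{j=0}^dv_jx_jq_j,\qquad q_j=\frac1{s\lambda}\Big(\gamma_j'-\gamma_j+\frac{v_j'-v_j}{v_j}\gamma_j'\Big).$$

**Step 1: the history reveals little about the target.** Fix $f^*$, and let $Z'$ be the history of an ideal run with target $f'$. Given the same past, each sampled index contributes at most $s^2/2$ to the relative entropy between the laws of $Z$ and $Z'$, by Proposition 7(c). Unlabeled points contribute nothing. The chain rule and Pinsker's inequality bound the total variation distance between these laws by $s\sqrt N/2$.

The pairs $(f',Z')$ and $(f^*,Z)$ arise from $f'$ and $f^*$ through the same Markov kernel. By Assumption 2, their total variation distance is at most $Bs$. Consequently,
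$$\mathrm{TV}\big((f',Z),(f^*,Z)\big)\le s\big(B+\sqrt N\big). \tag{10}$$

**Step 2: the residual barely moves.** For $\|f\|\le2$, Proposition 7(a) gives
$$|\langle r(f),\psi\rangle|=\Big|\sum_j\langle\gamma_j,\psi_j\rangle_\kappa\Big|\le A\sqrt{\lambda\nu}.$$
The quantity $\langle r(f),\psi\rangle$ is a function of the pair $(f,Z)$. Hence (10) implies
$$\mathbb E\langle\dot r,\psi\rangle\le2A\sqrt{\lambda\nu}\,\big(B+\sqrt N\big).$$
By Proposition 7(b),
$$\|\dot r\|^2\le\langle\dot r,\phi\rangle\le\langle\dot r,\psi\rangle+\tfrac12\|\dot r\|^2+\tfrac12\|\phi-\psi\|^2 .$$
Therefore
$$\mathbb E\|\phi-q\|^2=\mathbb E\|\dot r\|^2\le\mathbb E\|\phi-\psi\|^2+4A\sqrt{\lambda\nu}\,\big(B+\sqrt N\big). \tag{11}$$

**Step 3: the function $q$ has moderate norm.** Proposition 7(c) and Pinsker's inequality give $\|v'-v\|_1\le s$. Since $v_j\ge s$, we have $v_j'\le2v_j$. Hence
$$(v_j'-v_j)\log\frac{v_j'}{v_j}\ge\frac{(v_j'-v_j)^2}{\max\{v_j,v_j'\}}\ge\frac{(v_j'-v_j)^2}{2v_j},$$
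and so $\sum_j(v_j'-v_j)^2/v_j\le s^2$. Parts (a) and (c) now yield
$$\sum_{j=0}^dv_j\|q_j\|_\kappa^2\le\frac2{s^2\lambda^2}\Big(\frac{\lambda s^2}2+\lambda\nu s^2\Big)\le\frac{3\nu}\lambda. \tag{12}$$

**Step 4: sampling.** Put $\bar q=\sum_{j=0}^d\bar v_jx_jq_j$, where $\bar v_0=1/\eta$. Conditionally on $(f^*,Z)$, its mean is $q$, and its random part is an average of $M$ independent terms. Since $\|x_jq_j\|\le2\|q_j\|_\kappa$, the bound (12) gives
$$\mathbb E\|\phi-\bar q\|^2\le\mathbb E\|\phi-q\|^2+\frac{12\nu}{\lambda M}.$$
Applying (K4) with $\omega_j=\eta\bar v_j$ gives $\eta\|\bar q\|_{\kappa^+}^2\le\sum_j\bar v_j\|q_j\|_\kappa^2$, whose expectation is at most $3\nu/\lambda$. By the definition of $h_{\phi,t}$,
$$\mathbb E\|\phi-h_{\phi,t}\|^2\le\mathbb E\Big[\|\phi-\bar q\|^2+\frac\eta M\|\bar q\|_{\kappa^+}^2\Big]\le\mathbb E\|\phi-q\|^2+\frac{15\nu}{\lambda M}.$$
Combining this with (11) completes the proof. ∎

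### B.3 Proof of Proposition 9

Write $J=J_{f^*}$ and $v^*=v(f^*)$. By Chebyshev's inequality, the event $\mathcal E=\{\mathbb E_ny^2\le2\}$ has probability at least $1-1/n$. We work on this event.

Let $\hat G_j$ be the Gram matrix of $x_jz_j\kappa(x,z)$ divided by $n$, so that $\|\hat G_j\|_{\rm op}\le R$. With $\bar y=y/\sqrt n$, define
$$\hat G_v=\sum_{j=0}^dv_j\hat G_j,\qquad b=(\hat G_v+\lambda)^{-1}\bar y,\qquad\hat J(v)=\lambda\bar y^\top b-\|\bar y\|_2^2 .$$
Note that $\|b\|_2\le\sqrt2/\lambda$.

**Step 1: estimation.** By (1) and (K4), $J(v)$ is the minimum of
$$\mathbb E[h^2-2yh]+\lambda\sum_j\|h_j\|_\kappa^2/v_j\qquad\text{over }h=\sum_jx_jh_j,$$
and $\hat J(v)$ is the same minimum with $\mathbb E_n$ in place of $\mathbb E$. Comparison with $h=0$ shows that the penalty at either minimizer is at most $2$. By Cauchy–Schwarz, both minimizers satisfy
$$\Big(\sum_j\|h_j\|_\kappa\Big)^2\le\Big(1+\frac1\eta\Big)\frac2\lambda\le\frac4{\lambda\eta}.$$
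Lemma 10 therefore bounds $\delta_1=\sup_{v\in\Delta}|\hat J(v)-J(v)|$ by
$$\mathbb E[\delta_1\mathbf 1_{\mathcal E}]\lesssim\frac R{\lambda\eta}\sqrt{\frac\nu n}.$$

**Step 2: the DN estimator approximates the gradient.** We have $\partial_j\hat J(v)=-\lambda b^\top\hat G_jb$. At $\omega=\eta v$, put
$$\tilde G=\frac{K^\omega(X,X)}{n\eta},\qquad\tilde G_j=\frac1n\frac{\partial K^\omega(X,X)}{\partial\omega_j},\qquad\tilde b=(\tilde G+\lambda)^{-1}\bar y=\sqrt n\,\eta\beta .$$
Then $\xi_j:=-\lambda\eta^2\mathcal D_j=-\lambda\tilde b^\top\tilde G_j\tilde b$. For $g(s)=1+s$, this equals $\partial_j\hat J(v)$, and we set $\delta_2=0$.

For $g=\exp$, use $|e^s-1-s|\le s^2$ and $|e^s-1|\le2|s|$ on $[-1,1]$. These give
$$\|\tilde G-\hat G_v\|_{\rm op}\le\eta R,\qquad\|\tilde G_j-\hat G_j\|_{\rm op}\le2\eta R .$$
Also $\|\tilde b\|_2\le\sqrt2/\lambda$, and the resolvent identity gives $\|\tilde b-b\|_2\le\sqrt2\eta R/\lambda^2$. Hence
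$$\|\xi-\nabla\hat J(v)\|_\infty\le\delta_2:=8\eta R^2/\lambda^2 .$$

**Step 3: optimization.** Put $\Lambda=\sqrt n-1\ge4R^2/\lambda^2$. For $z\in\mathbb R^d$ and $E=\sum_{j\ge1}z_j\hat G_j$,
$$0\le z^\top\nabla^2\hat J(v)z=2\lambda\,b^\top E(\hat G_v+\lambda)^{-1}Eb\le\Lambda\|z\|_1^2 .$$
Let $v^+$ be the iterate following $v$. Smoothness, convexity and Pinsker's inequality give
$$\hat J(v^+)\le\hat J(v^*)+\xi^\top(v^+-v^*)+2\delta_2+\Lambda\,\mathrm{KL}(v^+\|v).$$
Since $\theta=1/(1+\Lambda)$, the update formula shows that, for $u\in\Delta$,
$$\xi^\top u+H(u)+\Lambda\,\mathrm{KL}(u\|v)=(1+\Lambda)\,\mathrm{KL}(u\|v^+)+\text{const}.$$
Evaluating this at $u=v^*$ and $u=v^+$, we obtain
$$(\hat J+H)(v^+)-(\hat J+H)(v^*)\le2\delta_2+\Lambda\,\mathrm{KL}(v^*\|v)-(1+\Lambda)\,\mathrm{KL}(v^*\|v^+).$$
The left side is at least $-2\delta_1$, because $v^*$ minimizes $J+H$. Therefore
$$\mathrm{KL}(v^*\|v^+)\le(1-\theta)\,\mathrm{KL}(v^*\|v)+2\theta(\delta_1+\delta_2).$$
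After $n$ steps from the uniform vector, $\mathrm{KL}(v^*\|\hat v)\le\nu e^{-\sqrt n}+2\delta_1+2\delta_2$. The first term is $O(n^{-1/2})$ because $\nu\le n$. Pinsker's inequality completes the proof, since the complement of $\mathcal E$ contributes at most $4/n$. ∎

## C Technical lemmas

In both lemmas, $f^*$ is fixed, Assumption 1 holds, and $\kappa(x,x)\le R$ with $R\ge1$.

**Lemma 10 (Uniform deviation).** *For $W\ge1$,*
$$\mathbb E\sup\Big\{\big|(\mathbb E_n-\mathbb E)[h^2-2yh]\big|:\ h=\sum_{j=0}^dx_jh_j,\ \sum_j\|h_j\|_\kappa\le W\Big\}\lesssim RW^2\sqrt{\nu/n}.$$
*If only the term $j=0$ is allowed, then $\nu$ can be replaced by $1$.*

*Proof.* Write $\kappa_x=\kappa(x,\cdot)$. The supremum is at most
$$W^2\max_{i,j}\big\|(\mathbb E_n-\mathbb E)[x_ix_j\,\kappa_x\otimes\kappa_x]\big\|_{\rm HS}+2W\max_j\big\|(\mathbb E_n-\mathbb E)[yx_j\kappa_x]\big\|_\kappa .$$
The Hilbert-space-valued summands have norms at most $R$ and $|y|\sqrt R$, respectively. Symmetrize with independent random signs $\varsigma_i$, and condition on the data. The Kahane–Khintchine inequality [13] states that, for vectors $z_i$ in a Hilbert space and $p\ge2$,
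$$\Big(\mathbb E\Big\|\sum_i\varsigma_iz_i\Big\|^p\Big)^{1/p}\lesssim\sqrt p\,\Big(\sum_i\|z_i\|^2\Big)^{1/2}.$$
Each maximum has $N\le(d+1)^2$ terms. Bound it by the $\ell_p$-norm of those terms, with $p=2+\log N\lesssim\nu$. Since $\mathbb Ey^2\le1$, the two expected maxima are $O(R\sqrt{\nu/n})$ and $O(\sqrt{R\nu/n})$. If only $j=0$ is allowed, then $N=1$. ∎

**Lemma 11 (Final fit).** *For every $h\in\mathcal H_\kappa$, the predictor $\hat f=\mathtt{Fit}(\kappa)$ satisfies*
$$\mathbb E\|\hat f-f^*\|^2\le\|h-f^*\|^2+O\big((\|h\|_\kappa^2+R)\,n^{-1/4}\big).$$

*Proof.* Let $\lambda=n^{-1/4}$. The unclipped predictor $\tilde f$ minimizes $\mathbb E_n[f^2-2yf]+\lambda\|f\|_\kappa^2$. On the event $\mathbb E_ny^2\le2$, both $\tilde f$ and the population minimizer have squared norm at most $W^2=2/\lambda$. Let $\delta$ be the supremum in Lemma 10 with only $j=0$ allowed. Comparing the two minimizers gives
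$$\|\tilde f-f^*\|^2\le\|h-f^*\|^2+\lambda\|h\|_\kappa^2+2\delta,$$
and $\mathbb E\delta\lesssim Rn^{-1/4}$. Clipping does not increase the error, because $|f^*|\le1$. The complementary event contributes at most $4/n$. ∎
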